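# Near-Optimal Accelerated Proximal Variance Reduction on Every Computation Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated variance-reduced methods are essentially optimal for smooth convex finite sums on one machine. Their parallel versions have been designed and analyzed for one communication pattern at a time. We determine the minimax complexity, up to logarithmic factors, for all patterns at once. A pattern is an arbitrary directed acyclic graph that records which gradient evaluations may use the results of which others. Its complexity is governed by one combinatorial number: how many times the batch sequence $n,2,8,2,32,2,8,2,\dots$ fits into the graph. The upper bound comes from a new proximal method, DyPSVRG, which uses these batch sizes and anchors its iterates at every dyadic time scale. The lower bound holds for all randomized algorithms. An asynchronous version, which knows nothing about the graph, comes within logarithmic factors of the best algorithm designed for it. As consequences, and up to logarithms, $P$ workers have linear speedup exactly when they synchronize at least once every $n/P^2$ local steps, and a ring of workers is as fast as shared memory. We also obtain a formula for the optimal running time on any network with unequal speeds and latencies.

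## 1 Introduction

We study the composite finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $n\ge2$, each $f_i$ is convex and $L$-smooth, and $h$ is a known convex regularizer. Stochastic methods for (1) combine sampled gradients with the mapping

$$\mathrm{Prox}_{\eta,h}(y)=\operatorname*{argmin}_x\Big\{h(x)+\frac1{2\eta}\|x-y\|^2\Big\}.$$

Suppose that a minimizer lies within distance $R$ of the starting point. With variance reduction and momentum, one machine reaches accuracy $\varepsilon$ after $\widetilde O(n+\sqrt{nLR^2/\varepsilon})$ component gradients, and this is optimal up to logarithms [4, 6, 7].

Much less is known when the work is shared. The manuscript [1] proposes two distributed accelerated methods. In the first, workers run local epochs of geometrically growing length, so that communication becomes sparse. In the second, they send delayed updates to a master. Both aim at a speedup that grows with the number of workers on dense data. Behind them lies a general question: *given a pattern of computation and communication, how fast can any method solve (1), and which method should be used?*

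We answer this question for every pattern, up to logarithmic factors, and the method is the same in all cases.

## 2 Backgrounds

SVRG and its proximal form [2, 3] correct a sampled gradient using a snapshot $\widetilde x$:

$$\nabla f_i(x)-\nabla f_i(\widetilde x)+\nabla f(\widetilde x).$$

Katyusha [4] accelerates this scheme by pulling the query point toward the snapshot. Its mini-batch version has linear speedup for batches of size up to $\sqrt n$. One momentum weight is enough [5], and $O(\log\log n)$ epochs suffice for the initial phase [6]. Estimators with a hierarchy of reference points were introduced for nonconvex problems in [8], and a binary-tree version was used for private optimization in [9].

For distributed data, accelerated DSVRG [10] uses $\widetilde O(1+\sqrt{P\kappa/n})$ rounds on $P$ machines, where $\kappa$ is the condition number. It supplies the machines with additional random samples, and for large $\kappa$ its speedup is about $\sqrt P$. A similarity condition can replace the additional samples [11]. If the data are partitioned adversarially, about $\sqrt\kappa$ rounds are necessary [12]. Trade-offs between full gradients and distinct samples are studied in [13].

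Woodworth et al. [14] proposed describing a parallel system by its dependency graph. They proved lower bounds for stochastic convex optimization in terms of the depth and size of the graph, and identified gaps between these and the known upper bounds. Sharp results followed for particular systems:

- intermittent communication with bounded gradient noise [15];
- fixed delays [16];
- heterogeneous networks with bounded gradient noise [17];
- nonconvex finite sums on workers with unequal speeds [18].

We know of no earlier characterization for convex finite sums that covers all graphs. Section 7 shows that depth and size cannot provide one.

## 3 Our Approaches

A *computation graph* $G=(V,\prec)$ is a finite strict partial order. Each node evaluates one component at one point, and $u\prec v$ means that the result of $u$ is available to $v$. A *word* $b=(b_1,\dots,b_m)$ of positive integers *fits* $G$ if there are sets of nodes

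$$B_1\prec B_2\prec\dots\prec B_m,\qquad |B_t|\ge b_t.$$

Here $B\prec B'$ means that every node of $B$ precedes every node of $B'$. We call these sets *blocks*.

For $t\ge1$, let $\ell_t=2^{\nu_t}$ be the largest power of two dividing $t$. Let $J$ be the largest integer with $2\cdot4^J\le n$, and put $M=2^J$ and $H=J+1$. Define

$$w=(n,\,2\ell_1^2,\,2\ell_2^2,\dots,2\ell_M^2)=(n,2,8,2,32,2,8,2,\dots).$$

The *epoch capacity* $S(G)$ is the largest $S\ge0$ such that $w^S$, the word $w$ repeated $S$ times, fits $G$. Summing geometric series gives

$$\frac n8<M^2\le\frac n2,\qquad n\le\sum_t w_t\le3n,\qquad\sum_t\sqrt{w_t}\le5MH.\tag{2}$$

Our contributions are the following.

1. **A characterization for every graph.** Once $S(G)$ exceeds about $2\log_2\log_2n$, the minimax error on $G$ is
$$\widetilde\Theta\Big(\frac{LR^2}{n\,S(G)^2}\Big).$$
For strongly convex problems with $\kappa\ge n$, the optimal exponent of linear convergence is $S(G)\sqrt{n/\kappa}$ up to logarithms (Theorem 6.3). For graphs of smaller capacity, our method is optimal up to a polylogarithmic slowdown (Corollary 6.5).

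2. **One algorithm for all systems.** An epoch of DyPSVRG uses exactly the batches in $w$. Its asynchronous implementation is near-optimal without knowing the delays, the speeds, the topology or the number of workers (Theorem 6.4).

3. **Explicit speedups.** We compute the capacity for intermittent communication, delayed updates and arbitrary networks (Section 7).

As in [14], we count oracle calls and do not restrict message sizes. The upper bounds assume that a node can access the component it is asked to evaluate. The indices are drawn independently of the iterates, so in the synchronous version the required samples can be distributed beforehand, as in [10]. The lower bounds hold for every placement of the data.

## 4 Algorithm Overview

We first describe DyPSVRG (dyadic proximal SVRG) without reference to a graph. From an initial point $x^{\rm in}$, set

$$\widetilde x^0=\widetilde z^0=\mathrm{Prox}_{1/L,h}\big(x^{\rm in}-\nabla f(x^{\rm in})/L\big),\qquad A_0=H/L.\tag{3}$$

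Epoch $s\ge1$ uses the parameters

$$\alpha=\frac{A_{s-1}}H,\qquad a=\sqrt{\frac{\alpha}{32L}},\qquad A_s=A_{s-1}+Ma.\tag{4}$$

It starts from $x_0=y_0=\widetilde x^{s-1}$, $z_0=\widetilde z^{s-1}$ and the full gradient $g_0=\nabla f(y_0)$.

Step $t=1,\dots,M$ looks back to the times $t-1,t-2,t-4,\dots,t-\ell_t$. It forms two anchors and one momentum weight:

$$\bar x_t=\frac{\alpha\sum_{j=0}^{\nu_t}x_{t-2^j}+(t-1)a\,x_{t-1}}{(\nu_t+1)\alpha+(t-1)a},\qquad
\bar z_t=\frac{\sum_{j=0}^{\nu_t}z_{t-2^j}}{\nu_t+1},\qquad
\beta_t=\frac a{(\nu_t+1)\alpha+ta}.\tag{5}$$

Write $t^-=t-\ell_t$ and $\eta_t=a/(\nu_t+1)$. Draw a multiset $I_t$ of $\ell_t^2$ independent uniform indices, and set

$$\begin{aligned}
y_t&=\bar x_t+\beta_t(\bar z_t-\bar x_t),\\
g_t&=g_{t^-}+\ell_t^{-2}\sum_{i\in I_t}\big(\nabla f_i(y_t)-\nabla f_i(y_{t^-})\big),\\
z_t&=\mathrm{Prox}_{\eta_t,h}(\bar z_t-\eta_tg_t),\\
x_t&=\bar x_t+\beta_t(z_t-\bar x_t).
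\end{aligned}\tag{6}$$

The epoch returns $\widetilde x^s=x_M$ and $\widetilde z^s=z_M$.

The estimator $g_t$ is of the nested type [8, 9], and the other three lines of (6) have the accelerated form of [19]. The new ingredient is (5).

Half of the steps use a single sample, yet the step size is within logarithmic factors of the deterministic one. Moreover, the error made at step $t$ stays in the estimator for $\ell_t$ steps and becomes correlated with the iterates. The two anchors deal with these difficulties separately. The anchor $\bar x_t$ applies the snapshot pull of [4] at every scale, which pays for the variance. The anchor $\bar z_t$ adds a proximal term at every scale, in the spirit of gradient sliding [20], which pays for the correlation. The costs of the $H$ scales add. Nesting one accelerated solver inside another would multiply them.

## 5 Distributed Algorithms

An algorithm on $G$ has a common random seed. Node $v$ chooses an index $i_v$ and a point as a measurable function of the seed and the answers of its ancestors. It receives the value and gradient of $f_{i_v}$ at that point. The output may depend on all answers. We impose no span condition and no bound on the query points.

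Once its indices are drawn, DyPSVRG is a sequence of *stages*. The first is the full gradient in (3), and each epoch contributes $M+1$ stages, whose sizes are the entries of $w$. The queries of a stage depend only on the answers of earlier stages.

### 5.1 Synchronous Accelerated Method

If the graph is known, each stage is assigned to a block.

> **Algorithm 1: Sync-DyPSVRG**
>
> **Input:** a graph $G$ with $S=S(G)\ge1$.
>
> 1. Choose blocks for the word $(n)w^{S-1}$, which is a subsequence of $w^S$.
> 2. Execute the queries of the $q$-th stage on the nodes of the $q$-th block.
>
> **Output:** $\widetilde x^{S-1}$.

Only the nodes of consecutive blocks have to synchronize. Typically the frequent small stages stay on one worker, while the rare large stages spread over the system.

### 5.2 Asynchronous Accelerated Method

If the graph is unknown, nodes choose their work at random, a familiar device in asynchronous computing [21]. We call these choices the *scheduling coins*. They are independent of the sample indices, which come from the common seed.

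> **Algorithm 2: Async-DyPSVRG**
>
> **At each node:**
>
> 1. Find the first stage that the answers of its ancestors do not complete.
> 2. Execute one query of that stage, chosen uniformly at random.
>
> **Output:** the last snapshot $\widetilde x^s$ determined by all the answers, or $x^{\rm in}$ if there is none.

No node waits. Some queries are duplicated, but all nodes work on the same trajectory of (3)–(6).

## 6 Convergence Analysis

We use the following assumptions.

**Assumption 1 (Lipschitz Gradient).** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Convexity).** Each $f_i$ is convex, and $h$ is proper, closed and convex. Some minimizer $x^*$ satisfies $\|x^{\rm in}-x^*\|\le R$. In the strongly convex case, $F$ is also $\mu$-strongly convex, and $\kappa=L/\mu$.

**Assumption 3 (Fixed Graph).** The graph has $N\ge n$ nodes and does not depend on the instance or on the random choices of the algorithm.

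Let $\varepsilon(G)$ be the minimax value of $\mathbb E[F(\hat x)-F(x^*)]$ over algorithms on $G$ and instances satisfying these assumptions, with the supremum taken over the dimension. Let $\varepsilon_\mu(G)$ be the corresponding minimax value of $\mathbb E\|\hat x-x^*\|^2$ in the strongly convex case. Put

$$\Lambda=\lceil2\log_2(N+1)\rceil,\qquad s_0=\lceil\log_2\log_2n\rceil.$$

Then $H\le\log_2n\le\Lambda$ and $s_0\le2H$. The letters $c$ and $C$ denote positive universal constants.

The analysis rests on two lemmas.

**Lemma 6.1.** *Under Assumptions 1–2, for any integer $J\ge0$ with $M=2^J$ and $H=J+1$, the quantity*

$$\Psi_s=A_s\big(F(\widetilde x^s)-F(x^*)\big)+\frac H2\|\widetilde z^s-x^*\|^2$$

*satisfies $\mathbb E\Psi_s\le\mathbb E\Psi_{s-1}$ for all $s\ge1$.*

*Proof.* See Section 9. □

**Lemma 6.2.** *Let $b$ be a word with entries at most $\Lambda n$ that does not fit $G$, and let*

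$$\Gamma(b)=18\sum_t\big(\Lambda+\sqrt{\Lambda b_t}\big).$$

*Then*

$$\varepsilon(G)\ge\frac{LR^2}{384\,\Gamma(b)^2},\qquad
\varepsilon_\mu(G)\ge\frac{R^2}{72}\exp\Big(-\frac{28\,\Gamma(b)}{\sqrt\kappa}\Big).$$

*Proof.* See Section 10. □

If $w^S$ fits the graph, we can run the method. If it does not, the same word produces a hard instance. This gives the main result.

**Theorem 6.3.** *Suppose that Assumptions 1–3 hold, and let $S=S(G)$.*

*(a) If $S\ge2s_0+1$, then*

$$\frac{c}{\Lambda^3}\cdot\frac{LR^2}{n(S+1)^2}\ \le\ \varepsilon(G)\ \le\ C\log^2n\cdot\frac{LR^2}{n(S+1)^2}.\tag{7}$$

*The lower bound holds for every $S\ge0$.*

*(b) If $\kappa\ge n$, then for every $S\ge0$,*

$$c\exp\Big(-C\Lambda^{3/2}(S+1)\sqrt{\frac n\kappa}\Big)\ \le\ \frac{\varepsilon_\mu(G)}{R^2}\ \le\ 2\exp\Big(-\frac{cS}{\log n}\sqrt{\frac n\kappa}\Big).\tag{8}$$

*Sync-DyPSVRG attains the upper bounds, with restarts in case (b).*

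*Proof.* The word $w^{S+1}$ does not fit $G$. By (2),

$$\Gamma(w^{S+1})\le18(S+1)\big(2M\Lambda+5MH\sqrt\Lambda\big)\le126\,M(S+1)\Lambda^{3/2}.\tag{9}$$

Lemma 6.2 now gives both lower bounds.

For the upper bounds, the proximal gradient step (3) satisfies the standard inequality

$$F(\widetilde x^0)-F(x^*)\le\frac L2\big(\|x^{\rm in}-x^*\|^2-\|\widetilde x^0-x^*\|^2\big).$$

Thus $\Psi_0\le HR^2/2$. By Lemma 6.1, the expected error after $s$ epochs is at most $HR^2/(2A_s)$.

We estimate $A_s$ as in [6]. Put $\lambda_s=32LHA_s/M^2$. By (4),

$$\lambda_s=\lambda_{s-1}+\sqrt{\lambda_{s-1}},\qquad\lambda_0\ge1/n.$$

Hence $\lambda_s\ge n^{-2^{-s}}$, and in particular $\lambda_{s_0}\ge1/2$. For $\lambda\ge1/9$ we have $\sqrt{\lambda+\sqrt\lambda}\ge\sqrt\lambda+1/3$. It follows that $\sqrt{\lambda_s}\ge(s-s_0+2)/3$ for $s\ge s_0$, and so

$$\mathbb E[F(\widetilde x^s)-F(x^*)]\le\frac{144\,H^2LR^2}{M^2(s-s_0+2)^2}\qquad(s\ge s_0).\tag{10}$$

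This argument also applies to any smaller value of $J$. Taking $s=S-1$ and using (2) proves (a).

For (b), take $s=s_0+\lfloor24H\sqrt\kappa/M\rfloor$. Strong convexity and (10) give

$$\mathbb E\|\widetilde x^s-x^*\|^2\le\tfrac12\|x^{\rm in}-x^*\|^2.$$

Such a run occupies $s+1\le27H\sqrt\kappa/M$ copies of $w$. We can therefore perform at least $\lfloor SM/(27H\sqrt\kappa)\rfloor$ runs, each starting from the output of the previous one. This proves (8). □

Knowledge of the graph is worth only logarithmic factors.

**Theorem 6.4.** *Suppose that Assumptions 1–3 hold and that $\varepsilon(G)\le cLR^2/(n\Lambda^5)$ for a sufficiently small $c$. With probability at least $1-1/N$ over the scheduling coins, the output of Async-DyPSVRG satisfies*

$$\mathbb E[F(\hat x)-F(x^*)]\le C\Lambda^6\,\varepsilon(G)$$

*on every instance, where the expectation is over the sample indices.*

*Proof.* Let $\Lambda w$ be the word $w$ with every entry multiplied by $\Lambda$, and let $S'$ be the largest number of its copies that fit $G$. By (2),

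$$\Gamma\big((\Lambda w)^{S'+1}\big)\le126\,M(S'+1)\Lambda^2.$$

Lemma 6.2 gives

$$\varepsilon(G)\ge\frac{c'LR^2}{n(S'+1)^2\Lambda^4}\tag{11}$$

for a universal $c'>0$. Since $s_0=O(\sqrt\Lambda)$, the hypothesis implies $S'\ge2s_0+1$.

Let $b_1,b_2,\dots$ be the sizes of the stages up to the end of epoch $S'-1$. Choose blocks $B_1\prec B_2\prec\cdots$ with $|B_q|\ge\Lambda b_q$. We may suppose that each node draws a uniform position in advance for every stage, and uses the one it needs. Except with probability

$$\sum_qb_qe^{-\Lambda}\le Ne^{-\Lambda}\le1/N,$$

the positions drawn for stage $q$ by the nodes of $B_q$ cover that stage, for every $q$.

On this event, $B_q$ and its ancestors together complete stages $1,\dots,q$. Indeed, by induction every node of $B_q$ sees the first $q-1$ stages completed. Either one of these nodes also sees stage $q$ completed, or all of them work on stage $q$ and cover it. So at least $S'-1$ epochs are completed.

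The number of completed epochs depends only on $G$ and the coins. We may therefore apply (10) conditionally on the coins. The error is at most $CH^2LR^2/(n(S'+1)^2)$, and comparison with (11) finishes the proof. □

The next statement has no condition on the capacity or the accuracy. To place copies of $G$ *in series* means that every node of one copy precedes every node of the next.

**Corollary 6.5.** *Under Assumptions 1–3, let $\varepsilon\ge\varepsilon(G)$. With a suitable epoch length $2^j\le M$, DyPSVRG reaches expected error $\varepsilon$ on $O(\Lambda^{5/2})$ copies of $G$ in series.*

*Proof.* Put $\chi=\sqrt{LR^2/\varepsilon}$ and $w^{(j)}=(2\ell_t^2)_{1\le t\le2^j}$. As in (9), $\Gamma(w^{(j)})\le126\cdot2^j\Lambda^{3/2}$. The word $w^{(0)}=(2)$ fits $G$. Let $j\le J$ be the largest integer for which $w^{(j)}$ fits.

Since $N\ge n$, two copies of $G$ accommodate one epoch of length $2^j$, including its full gradient. By (10), $O(\Lambda+\Lambda\chi/2^j)$ such epochs suffice.

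If $j<J$, Lemma 6.2 applied to $w^{(j+1)}$ gives $\chi=O(2^j\Lambda^{3/2})$, which proves the claim. If $j=J$, two copies accommodate $\max\{1,S(G)\}$ epochs, and (9) gives $\chi=O(M(S(G)+1)\Lambda^{3/2})$. The claim follows again. □

**Remark 6.6.** The hard components in Section 10 are squared distances to convex sets. Their proximal mappings at a point are determined by their gradients there. All our lower bounds therefore remain valid if nodes may also evaluate $\mathrm{Prox}_{\eta,f_i}$.

## 7 Speedup on Specific Systems

By Theorem 6.3, the speed of a system is, up to logarithms, the rate at which its capacity grows. One worker making $T$ queries has $S+1\asymp1+T/n$, where $\asymp$ hides universal constants. We measure speedup against this baseline.

**Corollary 7.1 (Intermittent communication).** *Suppose that $P$ workers each make $K$ sequential queries per round, and exchange information only between rounds. After $T$ rounds,*

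$$S+1\asymp1+\frac{TK}n\Big(1+\min\Big\{P,\sqrt{\frac nK}\Big\}\Big).\tag{12}$$

*For arbitrary round lengths $K_1,\dots,K_T$, we have $S\le2T+\sum_rK_r/n$.*

*Proof.* At most one block of a fitting word crosses each boundary between rounds. If two or more blocks lie within one round, they all lie on one worker, because nodes in different blocks are comparable. Hence at most $2T+\sum_rK_r/b$ blocks have size at least $b$. Taking $b=n$ proves the last assertion, and also the upper bound in (12) when $K\ge n$.

For $K<n$, take the smallest $j\le J$ with $4^j\ge K$, or $j=J$ if there is none. Then $2^j\le2\sqrt K$ and $K\le8\cdot4^j$. The word $w^S$ has at least $SM/2^j$ entries of size at least $2\cdot4^j$, so $SM/2^j\le6T$. Together with $Sn\le PKT$, this gives the upper bound.

Conversely, if $K\ge3n$, one worker fits $\lfloor K/(3n)\rfloor$ copies of $w$ into each round. Otherwise, take the largest $j\le J$ with $4^j\le K$. The steps strictly between consecutive multiples of $2^j$ need at most $4^j$ queries in total, so one worker performs them in one round. Give every other stage, of size $b$, its own $\lceil b/(PK)\rceil$ rounds. One copy of $w$ then takes at most

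$$\frac{2M}{2^j}+1+\frac{3n}{PK}=O\Big(\sqrt{\frac nK}+\frac n{PK}\Big)$$

rounds. □

Linear speedup is thus possible exactly when $K\lesssim n/P^2$, up to logarithms. Mini-batch Katyusha guarantees it for $K\lesssim\sqrt n/P$, so the permitted interval between communications is squared. The guarantee of [10] corresponds to the point $K=n/P$ of (12).

Under the geometrically growing schedule of [1], the number of rounds is logarithmic in the work per worker. By the last assertion of the corollary, no method has more than polylogarithmic worst-case speedup on that schedule.

Now take $P=\lceil\sqrt n\rceil$, and compare $T$ rounds of length $n$ with $nT$ rounds of length one. The two graphs have equal depth and equal size. Their capacities differ by a factor of order $\sqrt n$, so for large $T$ their minimax errors differ by a factor $\widetilde\Theta(n)$.

**Remark 7.2 (Delays).** Let $V=\{1,\dots,T\}$, with $t\prec t'$ when $t'-t>\tau$. Consecutive blocks need $\tau$ unused nodes between them, and this is sufficient. Hence $S+1\asymp1+T/(n+\tau\sqrt n)$. If $\tau$ is proportional to the number of workers, the speedup is linear up to $\sqrt n$ workers and then saturates. This agrees with the bounds in [4, 16].

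Finally, consider a general network. Worker $l$ needs time $c_l>0$ per query and works in consecutive slots of that length. The latencies $d(l,l')\ge0$ are symmetric, vanish on the diagonal and obey the triangle inequality. One slot precedes another if its result can arrive before the other starts. Define

$$\mathrm{Vol}_l(r)=\sum_{l':\,d(l,l')\le r}\Big\lfloor\frac r{c_{l'}}\Big\rfloor,\qquad
\tau_l(b)=\min\{r:\mathrm{Vol}_l(r)\ge b\},\qquad
\theta=\min_l\max_{b\in\{1,\dots,n\}}\frac{\tau_l(b)}{\sqrt b}.$$

Up to a constant, $\tau_l(b)$ is the time needed to collect $b$ gradients at worker $l$. Collection times of this kind, for one batch size, govern the bounded-noise problem in [17]. Here all batch sizes matter.

**Corollary 7.3 (Networks).** *The graph of the slots completed by time $T$ satisfies*

$$\Big\lfloor\frac T{20\,\theta MH}\Big\rfloor\le S\le\frac{4T}{\theta M}.$$

*Proof.* Let $l$ attain $\theta$. To place a block of size $b$ after time $t_0$, put $r=\tau_l(b)$. Use the slots inside $[t_0+r,t_0+3r]$ on the workers within distance $r$ of $l$. There are at least $\mathrm{Vol}_l(r)\ge b$ of them. Place the next block after time $t_0+4r$. The triangle inequality makes consecutive blocks ordered. By (2), one copy of $w$ takes time at most $4\theta\sum_t\sqrt{w_t}\le20\theta MH$.

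Conversely, suppose that $S\ge1$. Some copy of $w$ spans a time at most $\Delta=T/S$. Split its last $M$ blocks into two halves, keep the half with the shorter time span, and repeat. This gives nested groups of $2^j$ blocks, for $0\le j\le J$. The $j$-th group spans at most $\Delta2^j/M$ and contains at least $2\cdot4^j$ nodes.

Let $l$ be the worker of a node in the innermost group. Then $\tau_l(1)\le\Delta/M$. In a group of at least two blocks with span $r$, any two nodes are comparable, or are both comparable to a third. Their workers are therefore within distance $2r$. This gives $\tau_l(4^j)\le2\Delta2^j/M$ for $1\le j\le J$. Applied to the whole copy, it gives $\tau_l(n)\le2\Delta$. Thus $\tau_l(b)\le4\Delta\sqrt b/M$ for every $b\le n$, and $\theta\le4T/(SM)$. □

By Theorem 6.3, the optimal time on the network is

$$\widetilde\Theta\big(\theta\sqrt{LR^2/\varepsilon}\big)$$

whenever $\varepsilon$ is below $LR^2/n$ by a sufficient polylogarithmic factor.

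For a ring of $P$ workers with unit computation time and unit latency per link, $\tau_l(b)\asymp\sqrt b+b/P$. Hence $\theta\asymp1+\sqrt n/P$, which is also its value when all latencies are zero. A ring of $\sqrt n$ workers therefore has linear speedup up to logarithms, although its diameter has order $\sqrt n$. On this ring, the bound for mini-batch Katyusha with the best fixed batch size is larger by a factor of about $n^{1/4}$.

## 8 Conclusion

The epoch capacity determines the parallel complexity of smooth convex finite sums on every computation graph, up to logarithmic factors. A single accelerated proximal method attains this complexity, and it can do so without knowing the graph.

The logarithmic gaps in (7) and (8) remain open. So does a characterization for all graphs when each node is confined to a prescribed part of the data, or when message sizes are limited.

## 9 Proof of Lemma 6.1

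Condition on the start of the epoch. Let $\mathcal F_t$ be generated by $I_1,\dots,I_t$, so that $y_t$ is $\mathcal F_{t-1}$-measurable. Write

$$\Phi_t=F(x_t)-F(x^*),\qquad e_t=g_t-\nabla f(y_t),\qquad B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,$$

and

$$D_t=\sum_{j=0}^{\nu_t}\|z_t-z_{t-2^j}\|^2,\qquad\mathcal D=\sum_{t=1}^MD_t,\qquad\mathcal B=\sum_{t=1}^MB_f(x_{t^-},y_t).$$

Let $W_t=(\nu_t+1)\alpha+ta\ge\alpha$. By (4)–(6) and Jensen's inequality,

$$x_t-y_t=\frac a{W_t}(z_t-\bar z_t),\qquad\|z_t-\bar z_t\|^2\le\frac{D_t}{\nu_t+1},\qquad\frac{La^2}\alpha=\frac1{32}.\tag{13}$$

**Step 1: a pathwise inequality.** By (5) and (6),

$$W_tx_t=\alpha\sum_{j=0}^{\nu_t}x_{t-2^j}+(t-1)a\,x_{t-1}+az_t.$$

The function

$$F_t(x)=f(y_t)+\langle\nabla f(y_t),x-y_t\rangle+h(x)=F(x)-B_f(x,y_t)$$

is convex and at most $F$. Smoothness and (13) give $W_tF(x_t)\le W_tF_t(x_t)+D_t/64$. Apply convexity of $F_t$ to the expression for $x_t$, and keep the Bregman term with $j=\nu_t$. Using also $F_t(x^*)\le F(x^*)$, we obtain

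$$\begin{aligned}
&\alpha\sum_{j=0}^{\nu_t}(\Phi_t-\Phi_{t-2^j})+a\big(t\Phi_t-(t-1)\Phi_{t-1}\big)\\
&\qquad\le a\big[\langle\nabla f(y_t),z_t-x^*\rangle+h(z_t)-h(x^*)\big]-\alpha B_f(x_{t^-},y_t)+\frac{D_t}{64}.
\end{aligned}\tag{14}$$

The point $z_t$ minimizes the $(\nu_t+1)$-strongly convex function

$$a\langle g_t,z\rangle+ah(z)+\frac12\sum_{j=0}^{\nu_t}\|z-z_{t-2^j}\|^2.$$

Therefore

$$a\big[\langle g_t,z_t-x^*\rangle+h(z_t)-h(x^*)\big]\le\frac12\sum_{j=0}^{\nu_t}\big(\|z_{t-2^j}-x^*\|^2-\|z_t-x^*\|^2\big)-\frac{D_t}2.\tag{15}$$

Insert (15) into (14) and sum over $t$. For each fixed $j$, the times with $\nu_t\ge j$ are the multiples of $2^j$. Each of the $H$ scales thus telescopes from $0$ to $M$. Since $H\alpha=A_{s-1}$,

$$\Psi_s-\Psi_{s-1}\le-\alpha\mathcal B-\frac{31}{64}\mathcal D-a\sum_{t=1}^M\langle e_t,z_t-x^*\rangle.\tag{16}$$

**Step 2: decomposition of the error.** Let $\xi_r=e_r-e_{r^-}$. Then $e_0=0$ and $\mathbb E[\xi_r\mid\mathcal F_{r-1}]=0$. Define

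$$T_r=\{t\le M:\ r\le t<r+\ell_r\}.$$

The map $t\mapsto t^-$ deletes the lowest nonzero binary digit. Hence the sequence $t,t^-,t^{--},\dots$ visits $r\ge1$ exactly when $t\in T_r$, and $e_t=\sum_{r:\,t\in T_r}\xi_r$. Since $z_{r-1}$ is $\mathcal F_{r-1}$-measurable,

$$\mathbb E\sum_t\langle e_t,z_t-x^*\rangle=\mathbb E\sum_r\langle\ell_r\xi_r,\zeta_r\rangle,\qquad
\zeta_r=\frac1{\ell_r}\sum_{t\in T_r}(z_t-z_{r-1}).\tag{17}$$

**Step 3: the variance.** Convexity and smoothness of the components give the standard bound

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2LB_f(x,y).$$

The batch $I_r$ has $\ell_r^2$ independent indices, so

$$\begin{aligned}
\mathbb E[\|\ell_r\xi_r\|^2\mid\mathcal F_{r-1}]
&\le\frac1n\sum_i\|\nabla f_i(y_r)-\nabla f_i(y_{r^-})\|^2\\
&\le4LB_f(x_{r^-},y_r)+2L^2\|x_{r^-}-y_{r^-}\|^2.
\end{aligned}$$

We have $x_0=y_0$, and each $t\ge1$ equals $r^-$ for at most $\nu_t$ values of $r$. By (13),

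$$\mathbb E\sum_r\|\ell_r\xi_r\|^2\le4L\,\mathbb E\mathcal B+\frac{2L^2a^2}{\alpha^2}\,\mathbb E\mathcal D.\tag{18}$$

**Step 4: the displacement.** We claim that, on every sample path,

$$\sum_r\|\zeta_r\|^2\le8\mathcal D.\tag{19}$$

Let $d_q=z_q-z_{q^-}$, so that $\sum_q\|d_q\|^2\le\mathcal D$. For $r<M$ and $t\in T_r$, expand $z_t-z_r$ along $t,t^-,\dots,r$. Each $q\in T_r\setminus\{r\}$ occurs for exactly $\ell_q$ values of $t$. Thus

$$\zeta_r=(z_r-z_{r-1})+\zeta_r',\qquad\zeta_r'=\sum_{q\in T_r\setminus\{r\}}\frac{\ell_q}{\ell_r}\,d_q.$$

For $1\le j\le\nu_r$, exactly $2^{j-1}$ of these $q$ have $\ell_q/\ell_r=2^{-j}$. Put $\gamma=\sum_{j\ge1}2^{-j/2}=1+\sqrt2$. Then $\sum_q(\ell_q/\ell_r)^{3/2}\le\gamma/2$, and the Cauchy–Schwarz inequality gives

$$\|\zeta_r'\|^2\le\frac\gamma2\sum_{q\in T_r\setminus\{r\}}\Big(\frac{\ell_q}{\ell_r}\Big)^{1/2}\|d_q\|^2.$$

A given $q$ belongs to $T_r\setminus\{r\}$ for at most one $r$ at each larger scale. Hence

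$$\sum_{r<M}\|\zeta_r'\|^2\le\frac{\gamma^2}2\mathcal D\le3\mathcal D.$$

Also $\|\zeta_M\|\le\|z_M-z_{M-1}\|$ and $\sum_r\|z_r-z_{r-1}\|^2\le\mathcal D$. The left side of (19) is therefore at most $2\mathcal D+6\mathcal D$.

**Step 5: combining the bounds.** By Young's inequality and (17)–(19),

$$\begin{aligned}
-a\,\mathbb E\sum_t\langle e_t,z_t-x^*\rangle
&\le8a^2\,\mathbb E\sum_r\|\ell_r\xi_r\|^2+\frac1{32}\,\mathbb E\sum_r\|\zeta_r\|^2\\
&\le\alpha\,\mathbb E\mathcal B+\Big(\frac1{64}+\frac14\Big)\mathbb E\mathcal D.
\end{aligned}$$

Substitution in (16) gives $\mathbb E[\Psi_s-\Psi_{s-1}]\le-\frac{14}{64}\mathbb E\mathcal D\le0$. □

## 10 Proof of Lemma 6.2

Randomly rotated chains, and chains whose links are revealed at random, are established tools [7, 10, 14, 15]. We let the rarity of the links follow the word $b$ and rescale the coordinates accordingly. We then show that a traversal of the chain exhibits a copy of $b$ in the graph.

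Take $x^{\rm in}=0$. Replace $b=(b_1,\dots,b_m)$ by its shortest prefix that does not fit. This does not increase $\Gamma(b)$, and it ensures $m\le N+1$.

**Step 1: the instance.** Put $k=18\Lambda$ and $E=km$. There are $E$ links. For $(t-1)k<j\le tk$, set

$$n_j=\lceil6b_t/k\rceil,\qquad\sigma_j=\sqrt{n_j}.$$

Then $n_j\le\lceil n/3\rceil\le\lfloor n/2\rfloor$, and

$$\sigma:=\sum_{j=1}^E\sigma_j\le\sum_t\big(k+\sqrt{6kb_t}\big)\le\Gamma(b).$$

Fix two disjoint sets of $\lfloor n/2\rfloor$ indices, one for odd $j$ and one for even $j$. In the set belonging to $j$, fix $n_j$ disjoint groups, each of size

$$\big\lfloor\lfloor n/2\rfloor/n_j\big\rfloor\ge\frac n{6n_j}.$$

Let $\Omega_j$ be one of these groups, chosen uniformly and independently for each $j$. Note that $\Omega_j\cap\Omega_{j+1}=\emptyset$. Independently, let $u_1,\dots,u_E$ be a uniformly random orthonormal system in $\mathbb R^d$.

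Deterministic parameters $\rho,\delta>0$ and $\sigma_{E+1}\ge0$ will be chosen in Steps 4 and 5. Define

$$r_j=\rho\sqrt{\sigma_j+\sigma_{j+1}},\qquad p_0(x)=1,\qquad p_j(x)=\frac{\langle u_j,x\rangle}{r_j},\qquad x^\circ=\sum_{j=1}^Er_ju_j.$$

With $\bar R=3\|x^\circ\|$, let

$$C_i=\big\{x:\ \|x\|\le\bar R,\ \ p_{j-1}(x)-p_j(x)\le\delta\text{ for all }j\text{ with }i\in\Omega_j\big\},$$

$$f_i(x)=\frac L2\operatorname{dist}(x,C_i)^2.$$

Each $C_i$ is closed and convex and contains $x^\circ$. So $f_i$ is convex and $L$-smooth. The answer to a query $(i,x)$ is determined by the projection of $x$ onto $C_i$.

No component contains two consecutive links. The linear constraints of one component therefore have mutually orthogonal normals. The normal of link $j$ has squared norm at most $2/(\rho^2\sigma_j)$. Dropping the ball constraint and computing the distance to the remaining polyhedron gives

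$$f(x)\ge\varphi(x):=\sum_{j=1}^E\frac{c_j}2\big[p_{j-1}(x)-p_j(x)-\delta\big]_+^2,\qquad c_j\ge\frac{L\rho^2}{12\sigma_j}.\tag{20}$$

Here $c_j$ is $L|\Omega_j|/n$ divided by the squared norm of the normal. It is deterministic and proportional to $\rho^2$.

We have $f(x)=\varphi(x)$ whenever $\|x\|\le\|x^\circ\|$. Indeed, the projection of such an $x$ onto each polyhedron is within $\|x-x^\circ\|$ of $x^\circ$, so it lies in the ball.

**Step 2: a query reveals at most one link.** Fix an algorithm. For $0\le j\le E$, let *run $j$* be its execution, with the same seed, on the instance that retains only links $1,\dots,j$. Run $E$ is the true run. Write $i_v^{(j)}$ for the index queried by node $v$ in run $j$, $\pi_v^{(j)}$ for the resulting projection, and $\hat x^{(j)}$ for the output. These depend only on the seed, $u_1,\dots,u_j$ and $\Omega_1,\dots,\Omega_j$.

Fix a tolerance $0<\eta\le\frac\delta2\min_jr_j$. Let $\mathcal E_1$ be the event that

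- $|\langle u_{j'},\pi_v^{(j)}\rangle|\le\eta$ for all nodes $v$ and all $j<j'$, and
- either $|\langle u_E,\hat x^{(E-1)}\rangle|\le\eta$ or $\|\hat x^{(E-1)}\|>\bar R+R$.

Given the variables that determine run $j$, each $u_{j'}$ with $j'>j$ is uniform on the unit sphere of a subspace of dimension at least $d-E$. Its inner product with a given vector of norm at most $\bar R+R$ has second moment at most $(\bar R+R)^2/(d-E)$. Chebyshev's inequality and a union bound give $\mathbb P(\mathcal E_1)\ge3/4$ for large enough $d$.

Define levels in the true run by

$$\mathrm{in}(v)=\max_{v'\prec v}\mathrm{out}(v'),\qquad\mathrm{out}(v)=\mathrm{in}(v)+\mathbf 1\{i_v\in\Omega_{\mathrm{in}(v)+1}\},$$

where the empty maximum is $0$ and $\Omega_{E+1}=\emptyset$.

*Claim.* On $\mathcal E_1$, node $v$ makes the same query in all runs $j\ge\mathrm{in}(v)$, and receives the same answer in all runs $j\ge\mathrm{out}(v)$.

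We argue by induction along $\prec$. The first assertion follows from the second one for the ancestors of $v$. For the second, let $o=\mathrm{out}(v)$. Then $i_v\notin\Omega_{o+1}$. This holds by definition if $o=\mathrm{in}(v)$, and by the disjointness of $\Omega_o$ and $\Omega_{o+1}$ otherwise. On $\mathcal E_1$, the point $\pi_v^{(o)}$ satisfies the constraint of every link $j\ge o+2$, because both coordinates involved have absolute value at most $\delta/2$. So it remains feasible for component $i_v$ in every later run, and hence remains the projection. This proves the claim.

**Step 3: the chain is not traversed.** For nodes $v'\prec v$, write $(v',v]=\{v'':v'\prec v''\preceq v\}$. We also allow $v'$ to be an artificial element $\bot$ that precedes all nodes.

Let $\mathcal E_2$ be the event that there is no $t\le m$, no interval with $|(v',v]|<b_t$, and no chain $v_{(t-1)k+1}\prec\dots\prec v_{tk}$ in that interval such that

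$$i_{v_j}^{(j-1)}\in\Omega_j\qquad\text{for all }(t-1)k<j\le tk.\tag{21}$$

Condition on the seed and the vectors $u_j$. The index $i_v^{(j-1)}$ is then determined by $\Omega_1,\dots,\Omega_{j-1}$. For a fixed chain, (21) thus has probability at most $\prod_jn_j^{-1}\le(k/(6b_t))^k$.

A chain is determined by its set of nodes, so the interval contains at most $\binom{b_t}k\le(3b_t/k)^k$ chains of length $k$. There are at most $(N+1)^3$ choices of $(t,v',v)$. Hence

$$\mathbb P(\mathcal E_2^c)\le(N+1)^32^{-k}\le\tfrac14.$$

Suppose that $\mathcal E_1\cap\mathcal E_2$ holds and some node has $\mathrm{out}(v)=E$. Tracing the increases of the level backward gives a chain $v_1\prec\dots\prec v_E$ with $\mathrm{in}(v_j)=j-1$ and $i_{v_j}\in\Omega_j$. By the claim, $i_{v_j}=i_{v_j}^{(j-1)}$.

Put $v_0=\bot$ and $B_t=(v_{(t-1)k},v_{tk}]$. By $\mathcal E_2$, we have $|B_t|\ge b_t$. Also $B_1\prec\dots\prec B_m$. So $b$ fits $G$, which is a contradiction.

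On $\mathcal E_1\cap\mathcal E_2$, all levels are therefore below $E$, and the claim gives $\hat x=\hat x^{(E-1)}$. We have shown that, with probability at least $1/2$,

$$|\langle u_E,\hat x\rangle|\le\eta\qquad\text{or}\qquad\|\hat x\|>\bar R+R.\tag{22}$$

The tolerance $\eta$ can be made arbitrarily small by increasing $d$.

**Step 4: the convex case.** Take

$$h=0,\qquad\sigma_{E+1}=0,\qquad\rho^2=\frac{R^2}{2\sigma},\qquad\delta=\frac1{4E}.$$

Then $x^\circ$ is a minimizer, $F(x^\circ)=0$ and $\|x^\circ\|\le R$.

In the first alternative of (22), $p_E(\hat x)\le1/4$. The positive parts in (20) then sum to at least $1-\frac14-E\delta=\frac12$. By the Cauchy–Schwarz inequality,

$$F(\hat x)\ge\frac1{8\sum_jc_j^{-1}}\ge\frac{L\rho^2}{96\sigma}=\frac{LR^2}{192\sigma^2}.$$

In the second alternative, $F(\hat x)\ge LR^2/2$. The expected error over the random instance is thus at least $LR^2/(384\sigma^2)$. Some fixed instance attains this bound.

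**Step 5: the strongly convex case.** Take $h(x)=\frac\mu2\|x\|^2$ and $\sigma_{E+1}=\sqrt\kappa$. Since $\varphi(x^\circ)=0$, the minimizer of $\varphi+h$ has norm at most $\|x^\circ\|$. By Step 1, it is also the minimizer $x^*$ of $F$. It lies in the span of the $u_j$, and its coordinates $p_j=p_j(x^*)$ depend neither on $\rho$ nor on the random choices.

First let $\delta=0$. Starting from $q_{E+1}=0$ and $p_E>0$, solve

$$q_j=q_{j+1}+\mu r_j^2p_j,\qquad p_{j-1}=p_j+q_j/c_j\qquad(j=E,\dots,1),$$

and rescale so that $p_0=1$. Then $q_j>0$ and $0<p_j\le1$. These equations are the stationarity conditions of $\varphi+h$, so they describe $x^*$.

Put $Z_j=p_j+q_{j+1}/(\rho^2\sqrt{\mu L})$. The two equations and (20) give

$$Z_{j-1}\le\Big(1+\frac{\sigma_j+\sigma_{j+1}}{\sqrt\kappa}\Big)\Big(1+\frac{12\sigma_j}{\sqrt\kappa}\Big)Z_j.$$

Since $Z_E=p_E$, we obtain $Z_0\le p_E\exp(1+14\sigma/\sqrt\kappa)$. Moreover,

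$$\|x^*\|^2\le\sum_jr_j^2p_j=\frac{q_1}\mu=\rho^2\sqrt\kappa\,(Z_0-1)\le r_E^2Z_0^2.$$

Consequently,

$$\langle u_E,x^*\rangle=r_Ep_E\ge\|x^*\|\exp(-1-14\sigma/\sqrt\kappa).$$

The minimizer depends continuously on $\delta$. We may therefore fix a small $\delta>0$, and then choose $\rho$, so that

$$\|x^*\|=R,\qquad\langle u_E,x^*\rangle\ge\omega:=\frac R3\exp(-14\sigma/\sqrt\kappa).$$

Take $\eta\le\omega/2$. Since $\bar R\ge R$, both alternatives of (22) imply $\|\hat x-x^*\|\ge\omega/2$. Hence

$$\mathbb E\|\hat x-x^*\|^2\ge\frac{\omega^2}8=\frac{R^2}{72}\exp\Big(-\frac{28\sigma}{\sqrt\kappa}\Big).$$

Again some fixed instance attains this bound. Since $\sigma\le\Gamma(b)$, the lemma follows. □
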